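\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\sgn{\mathrm{sgn}}
\def\op{\mathrm{op}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf\Large The Exact Cost of Huber Contamination\\ in High-dimensional Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test for a location change $\delta$ at an unknown time $\tau$ in $n$ independent observations of dimension $p$. With probability $1-\eta$ the noise is $\nu W$, where $W$ is centered with covariance at most the identity and $\nu$ is an independent radial variable with $\E\nu^{-2}<\infty$. With probability $\eta<1$ it comes from an arbitrary law, which is the same before and after the change. Put $J=(1-\eta)\E\nu^{-2}$ and $L=\log\log(8n)$. For changes at least $L^5$ observations from the ends, we find the exact minimax detection boundary for $\tau(n-\tau)\|\delta\|^2/n$ in two regimes. For dense changes and $p\gg L$, it is $2\sqrt{pL}/J$. For changes in $s=p^{o(1)}$ coordinates it is $2s\log p/J$, provided that $\log p\gg L$ and the excluded end segments have length much larger than $\log^2p$ and at most $n^\lambda$, $\lambda<1$. Thus the worst outliers cost exactly as much as missing observations. This fails in fixed dimension, where Huber's least favorable law costs strictly more. One randomized polynomial-time test attains both boundaries without knowing $\eta$, $s$ or the law of $\nu$, and it controls the level in finite samples for all i.i.d.\ data. For changes at distance of order at least $L+\log p$ from the ends, it also attains the Gaussian minimax rate at every sparsity, assuming only a quantile bound on the one-dimensional projections of the noise.
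\end{abstract}

\section{Introduction}

Panels of asset returns and arrays of genomic measurements are routinely searched for changepoints, and both contain observations that no convenient model describes. A robust test should keep its level on such data and give up no more power than it must. This paper determines how much power has to be given up.

We observe
\begin{equation}\label{cpm}
X_i=\theta_0+\delta\,\ind{i>\tau}+\epsilon_i\in\mathbb R^p,\qquad i=1,\ldots,n,
\end{equation}
where $\theta_0$ is unknown and the $\epsilon_i$ are i.i.d.\ with an unknown law $F$. The hypotheses are
\begin{equation}\label{H0}
H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0\text{ and }1\le\tau<n,
\end{equation}
and the strength of a change is $\Delta=\tau(n-\tau)\|\delta\|^2/n$. Write $L=\log\log(8n)$. For standard Gaussian noise and changes in at most $s$ coordinates, \citet{LGS} showed that the minimax rate for $\Delta$ is
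\begin{equation}\label{rate}
r(s)=\begin{cases}\max\{s\log(epL/s^2),\,L\},&s<\sqrt{pL},\\ \sqrt{pL},&s\ge\sqrt{pL},\end{cases}
\end{equation}
and that the exact boundary for dense changes is $2\sqrt{pL}$.

Our starting point is the work of \citet{LFPW}. They model the noise as $\nu\Gamma W$, with a radial variable $\nu$ and independent symmetric sub-exponential entries in $W$. They build a max-$L_\infty$-type test from spatial medians and a max-$L_2$-type test from spatial signs, and combine the two. They derive null limits and consistency, and name the use of radius information as an open direction. Other robust changepoint tests are due to \citet{YC}, \citet{JWS}, \citet{CX} and \citet{SWF}. \citet{LCWY} obtained minimax rates, up to iterated logarithms, for independent heavy-tailed entries. They also showed that Gaussian-type rates return when the change is away from the ends. To our knowledge, no exact high-dimensional detection boundary was known under contamination.

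Spatial signs neutralize an outlier's length, but not its direction. For instance, a fixed proportion of distant outliers on one line gives the sign covariance matrix an eigenvalue comparable to its trace. The contaminated normal example of \citet{LFPW} avoids this because its two components have the same shape. We let the second component be arbitrary. This is the location model of \citet{Huber}, in which the whole noise law moves with the parameter. In one dimension, the smallest Fisher information among the laws $(1-\eta)N(0,1)+\eta Q$ is Huber's number $I_H(\eta)<1-\eta$. For example, $I_H(0.2)\approx0.49$ and $I_H(0.5)\approx0.17$. The question is which number replaces $I_H(\eta)$ when $p$ is large.

The problem is different when the outliers need not move with the parameter. Small shifts are then unidentifiable, and the sample size needed for testing can rise from order $\sqrt p$ to order $p$ \citep{DKS,CHLLN}. See \citet{LY} and \citet{TCLY} for changepoints under such contamination. For noise that does move with the parameter, \citet{NST} studied estimation without moments in structured symmetric families.

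Our contributions are as follows.
\begin{itemize}
\item[(i)] We show that the number is $J=(1-\eta)\E\nu^{-2}$, for every $\eta<1$. Under the noise model and boundary removal of Section \ref{sec:pre}, the exact boundary is $2\sqrt{pL}/J$ for dense changes if $p\gg L$. It is $2s\log p/J$ for $s=p^{o(1)}$ if $\log p\gg L$ and much more than $\log^2p$ locations are removed at each end. For a Gaussian core, $J=1-\eta$. In fixed dimension the loss is strictly larger.
\item[(ii)] One test attains both boundaries. It uses the radii optimally and needs no knowledge of $\eta$, $s$ or the radial law. Its level is controlled for every $n$, $p$ and $F$.
\item[(iii)] For every $s$, the same test attains the rate \eqref{rate} when the change is at distance of order at least $L+\log p$ from the ends. This requires only a quantile bound on the projections of the noise. No moment, symmetry or independence between coordinates is assumed.
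\end{itemize}

The reason for (i) is that outliers cannot be harmful in many directions without becoming recognizable. If they are harmful in only a few directions, they point these out, and a change along them can be tested with a much smaller multiplicity cost.

Several tools are borrowed. Testing along a direction learned from other observations appears in \citet{KR}, and its sequential form in \citet{SR}. Inverse norm weights were proposed by \citet{FLM}. We combine tests by averaging e-values \citep{VW}. The pairing of observations and the threshold level in Section \ref{sec:sign} follow \citet{LGS}.

Section \ref{sec:pre} gives the assumptions and the common ingredients. Section \ref{sec:sign} constructs the rate-optimal test, which the later tests use as a subroutine. Sections \ref{sec:max} and \ref{sec:sum} treat sparse and dense changes. Section \ref{sec:ada} contains the combined test and the lower bounds, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

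\textbf{Notations:} The Euclidean norm, maximum norm and support size of a vector are $\|x\|$, $\|x\|_\infty$ and $\|x\|_0$. Matrix norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$, and $e_j$ is the $j$th coordinate vector. We put $\tau_*=\min(\tau,n-\tau)$ and $\sgn(0)=0$. The function $\chi_a$ clips to $[-a,a]$ and acts on vectors coordinatewise. An \emph{e-value} is a nonnegative, possibly randomized statistic whose expectation under $H_0$ is at most one for every $F$.

\section{Preliminary}\label{sec:pre}

Limits are taken as $n\to\infty$, and $p$, $s$, $\delta$, $\tau$ and $F$ may depend on $n$.

\begin{assumption}\label{A1}
The noise is distributed as $\nu W$ with probability $1-\eta$, and according to $Q$ with probability $\eta$. The number $\eta\in[0,1)$ and the law of $\nu>0$ are fixed, and $\E\nu^{-2}<\infty$. The vector $W$ is independent of $\nu$, with $\E W=0$ and $\cov(W)\preceq I_p$. Otherwise $Q$ and the law of $W$ are arbitrary.
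\end{assumption}

\begin{assumption}\label{A2}
The boundary removal parameter is an integer with $L^5\le\lambda_n\le n^\lambda$ for a fixed $\lambda<1$. Under $H_1$, $\tau_*\ge\lambda_n$.
\end{assumption}

\begin{remark}
The law $Q$ may be chosen with knowledge of $\delta$ and $\tau$, and the outliers may form a majority. No positive moment of $\nu$ is required. A known scatter matrix can be removed by a linear transformation, and an unknown overall scale is absorbed in $\nu$.
\end{remark}

Fix an integer $K\ge4$ and put $\kappa=1/K$. We shall later average over $K$. The observations $X_K,X_{2K},\ldots$ form the \emph{reserve}. The first $\lfloor\kappa\lambda_n\rfloor$ of the other observations form the \emph{pilot}, and the rest form the \emph{main sequence}. An \emph{anchor} is the mean of $K^5$ pilot observations, and different anchors use different observations. It serves as a guess at $\theta_0$.

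A \emph{design} is a pair $(n_0,n_1)$ of integers of the form $\lfloor(1+\kappa)^i\rfloor$, $i\ge0$, whose ratio lies in $[\kappa/2,2/\kappa]$ and whose sum is at most the length of the main sequence. For fixed $K$ there are $O(\log n)$ designs. The first $n_0$ and the last $n_1$ main observations are the left and right pools. Put
\[
t=\frac{n_1}{n_0+n_1},\qquad N=\lfloor(1-\kappa)(n_0+n_1)\rfloor .
\]
Draw independent Bernoulli$(t)$ labels $z_1,\ldots,z_N$. Let $x_i$ be the next unused observation of the right pool if $z_i=1$, and of the left pool otherwise. Write $a_i=(z_i-t)/\sqrt{t(1-t)}$. For scores $f_1,\ldots,f_N$, define
\begin{equation}\label{Phi}
S=\sum_ia_if_i,\quad V=\sum_i\frac{a_i^2+2}{3}f_i^2,\quad
\Phi=\Big(1+\frac{LV}{N}\Big)^{-1/2}\exp\Big\{\frac{S^2}{2(V+N/L)}\Big\}.
\end{equation}
Any statistic that cannot be computed for lack of observations, for instance because a pool is exhausted, is set to zero.

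\section{Projected-sign tests}\label{sec:sign}

We measure the concentration of the noise by
\[
q(F)=\inf_{\|v\|=1}\pr\{|\ip{v}{\epsilon_1-\epsilon_2}|\le1\}.
\]
For $4m\le n$, let $Z_i=X_{n+1-i}-X_i$, $i\le2m$. The second half of these differences tests a direction $u$ through
\[
T(u)=m^{-1/2}\sum_{i=m+1}^{2m}\sgn\ip{u}{Z_i},\qquad E(u)=2^{-1/2}\exp\{T(u)^2/4\}.
\]
The first half proposes directions. Take disjoint batches $I_l\subset\{1,\ldots,m\}$ of sizes $m_l=\lfloor2^{-l}m\rfloor$, for those $l\ge1$ with $m_l\ge1$. Let $U(x)=x/\sqrt{1+\|x\|^2/p}$, a smoothed spatial sign. Put
\[
u_{l,0}=m_l^{-1/2}\sum_{i\in I_l}U(Z_i),\qquad Y_l=m_l^{-1/2}\sum_{i\in I_l}\chi_1(Z_i),\qquad u_{l,k}=Y_l-\chi_{\sqrt{2k}}(Y_l)\quad(k\ge1),
\]
and
\[
E_m=\frac1{2p}\sum_{j=1}^pE(e_j)+\sum_{l}\sum_{k\ge0}2^{-l-k-2}E(u_{l,k}).
\]
Note that $u_{l,k}=0$ for $k\ge m$. Let $\cE_0$ be the average of $E_m$ over $m=1,2,4,\ldots$ with $4m\le n$.

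\begin{theorem}\label{T1}
The statistic $\cE_0$ is an e-value. For $\alpha,\beta,q\in(0,1)$ there is $C=C(\alpha,\beta,q)$ such that, for all $n$, $p$, $s\le p$ and all $F$ with $q(F)\ge q$, we have $\pr(\cE_0\ge3/\alpha)\ge1-\beta$ in each of the following cases:
\begin{itemize}
\item[(i)] $\|\delta\|_0\le s$, $\tau_*\ge C(L+\log p)$ and $\Delta\ge Cr(s)$;
\item[(ii)] $\tau_*\ge CL$ and $\Delta\ge C(\sqrt{pL}+L)$.
\end{itemize}
\end{theorem}

Under Assumption \ref{A1}, $q(F)$ is bounded away from zero; see Lemma \ref{L1}. For a subspace $\cV$, we write $\cE_0(\cV)$ for $\cE_0$ computed from the reserve projected on $\cV$, in an orthonormal basis. For a set $B$ of coordinates, $\cE_0(B)$ is computed from those coordinates of the reserve.

\section{Max-$L_\infty$-type tests}\label{sec:max}

One weight per observation is not enough, because an outlier may be abnormal in only a small fraction of the coordinates. We therefore assign weights in rounds. For a set $B$ of coordinates, an anchor $c$ and $j\in B$, define functions of $x=(x^1,\ldots,x^p)$ by
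\begin{gather*}
w(x)=\Big\{\kappa+|B|^{-1}\sum_{l\in B}(x^l-c^l)^2\Big\}^{-1},\qquad \phi_j(x)=w(x)\chi_K(x^j-c^j),\\
g_j(x)=2w(x)\ind{|x^j-c^j|\le K-1}-\phi_j(x)^2 .
\end{gather*}
The mean of $g_j$ will be a lower bound for the efficiency of the score $\phi_j$.

Divide the pilot into $R_*=\lceil4K^2\log p\rceil+1$ parts, each supplying $n_*$ anchors and $n_*$ further evaluation points, with $n_*$ as large as possible. Start from $B=\{1,\ldots,p\}$. While $B$ is nonempty, take a new part and perform the following steps:
\begin{itemize}
\item[(i)] for each anchor and each $j\in B$, compute the mean $\hat g_j$ of $g_j$ over the evaluation points;
\item[(ii)] select the anchor that maximizes $\bar g=|B|^{-1}\sum_{j\in B}\hat g_j$;
\item[(iii)] give every $j\in B$ with $\hat g_j\ge\bar g-\kappa$ its current score $\phi_j$, and remove these coordinates from $B$.
\end{itemize}
We show that $R_*$ rounds always suffice.

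Let $\Phi_j$ be the statistic \eqref{Phi} with $f_i=\phi_j(x_i)$. Average $\Phi_j$ over coordinates and designs, average $\cE_0(B)$ over the sets $B$ with which the rounds begin, and take the mean of the two results. Let $\cE_\infty$ be the average of this mean over $K=4,\ldots,\lceil L\rceil+4$.

\begin{theorem}\label{T2}
The statistic $\cE_\infty$ is an e-value. Suppose Assumptions \ref{A1}--\ref{A2} hold and
\begin{equation}\label{sparse}
L=o(\log p),\qquad \log^2p=o(\lambda_n),\qquad \log s=o(\log p).
\end{equation}
For every $\varepsilon>0$, $\cE_\infty\to\infty$ in probability, uniformly over the noise laws and the alternatives with $\|\delta\|_0\le s$ and $\Delta\ge(1+\varepsilon)\,2s\log p/J$.
\end{theorem}

\section{Max-$L_2$-type tests}\label{sec:sum}

The dense statistic is a weighted sum of inner products between observations. In each product, the earlier observation is weighted by its inverse squared length. The later one is weighted by its inverse squared length in a seminorm formed from the earlier observations. With these weights, outliers add at least as much to the signal as to the variance bound, so they cannot lower the efficiency.

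Use one half of the pilot to form $\lceil L\rceil$ pairs of anchors. Fix a pair $(c,c')$ and a design, and put
\[
\varrho(x)^2=\kappa+\|x-c\|^2/p,\qquad D=\big\lceil\min(L^2,\sqrt{pL},p)\big\rceil .
\]
Let $\hat\Sigma$ be the mean of $(X-c)(X-c)^\top/\varrho(X)^2$ over the other half of the pilot. Let $P$ project on the orthogonal complement of its $D$ leading eigenvectors. Define
\begin{gather*}
w_i=\varrho(x_i)^{-2},\qquad y_i=\frac{P(x_i-c)}{\varrho(x_i)},\qquad \psi_i=w_iP(x_i-c),\qquad H_j=\frac NL+\sum_{i<j}w_i,\\
|x|_j^2=\frac1{pH_j}\sum_{i<j}\ip{\psi_i}{x}^2,\qquad \sigma_j(x)^2=|x-c'|_j^2+\kappa\varrho(x)^2 .
\end{gather*}
For an independent $\gamma\sim N(0,I_N)$, put $b_i=a_i+\kappa\gamma_i$ and
\begin{equation}\label{score}
u_j=\sum_{i<j}b_i\psi_i,\qquad \varphi_j(x)=\frac{\ip{u_j}{x-c'}}{\sigma_j(x)^2\sqrt{Np}} .
\end{equation}
Let $\Phi$ be the statistic \eqref{Phi} with $f_j=\varphi_j(x_j)$.

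Two further devices deal with outliers that cluster in a few directions. First, we use $\lceil L\rceil$ independent copies of $\gamma$. One of them will nearly cancel the few components of the label vector that can inflate $V$. Second, we test the directions singled out by the data. Let $Y$ have rows $y_i^\top$, and let $G$ be an independent $N\times D$ standard Gaussian matrix. Let $\cV$ be spanned by the columns of $Y^\top G$ and the $D$ removed eigenvectors.

Let $\cE_2$ be obtained by averaging $\{\Phi+\cE_0(\cV)+\cE_0\}/3$ successively over the copies of $\gamma$, the anchor pairs, the designs and $K=4,\ldots,\lceil L\rceil+4$.

\begin{theorem}\label{T3}
The statistic $\cE_2$ is an e-value. Suppose Assumptions \ref{A1}--\ref{A2} hold and $L=o(p)$. For every $\varepsilon>0$, $\cE_2\to\infty$ in probability, uniformly over the noise laws and the alternatives with $\Delta\ge(1+\varepsilon)\,2\sqrt{pL}/J$.
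\end{theorem}

\begin{remark}
There is no upper bound on $p$. The condition $L=o(p)$ is the one under which \citet{LGS} obtain the Gaussian constant for $s=p$.
\end{remark}

\section{Adaptive Strategy}\label{sec:ada}

The combined test rejects $H_0$ when
\begin{equation}\label{test}
(\cE_0+\cE_\infty+\cE_2)/3\ge1/\alpha .
\end{equation}
Its only inputs are $\alpha$ and $\lambda_n$, and it takes time polynomial in $n$ and $p$. No independence between its components is needed.

Let $\mathcal R(s,\rho)$ be the infimum, over all tests, of the largest type I error plus the largest type II error. Both errors are maximized over $\theta_0$ and the laws in Assumption \ref{A1}. The second is also maximized over $\|\delta\|_0\le s$, $\tau_*\ge\lambda_n$ and $\Delta\ge\rho$. The competing tests may know $s$, $\eta$ and the law of $\nu$.

\begin{theorem}\label{T4}
The test \eqref{test} has level at most $\alpha$ for every $n$, $p$ and $F$, and has the power stated in Theorem \ref{T1}. Suppose Assumptions \ref{A1}--\ref{A2} hold, and consider either of the following cases:
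\begin{itemize}
\item[(i)] $L=o(p)$, $s=p$ and $\rho^*=2\sqrt{pL}/J$;
\item[(ii)] \eqref{sparse} holds and $\rho^*=2s\log p/J$.
\end{itemize}
Then, for every $\varepsilon\in(0,1)$,
\[
\mathcal R\{s,(1+\varepsilon)\rho^*\}\to0\qquad\text{and}\qquad\mathcal R\{s,(1-\varepsilon)\rho^*\}\to1 .
\]
For every fixed $\alpha$, the power of \eqref{test} tends to one uniformly over the alternatives in the first limit. The second limit already holds for Gaussian $W$ and a single Gaussian $Q$.
\end{theorem}

\begin{remark}
For Gaussian $W$ and $\eta=0$, the usual efficiency constants of the mean and the spatial median in high dimension are $1/\E\nu^2$ and $(\E\nu^{-1})^2$. Consider the radial law in the contaminated normal example of \citet{LFPW}, where $\nu=1$ or $3$ with probabilities $0.8$ and $0.2$. These constants are $0.385$ and $0.751$, while $J=0.822$. If the second component is replaced by an arbitrary law, Theorem \ref{T4} still guarantees $0.8$.
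\end{remark}

High dimension is essential. For $\eta\in(0,1)$, Huber's density $f_H$ equals $(1-\eta)(2\pi)^{-1/2}e^{-x^2/2}$ for $|x|\le k$ and $(1-\eta)(2\pi)^{-1/2}e^{k^2/2-k|x|}$ otherwise, where $k$ makes the integral one. Its Fisher information is $I_H(\eta)=(1-\eta)\pr\{|N(0,1)|\le k\}$.

\begin{pro}\label{P1}
Let $\nu=1$ and $\eta\in(0,1)$, and suppose Assumption \ref{A2} holds. For every sequence $p$ and every $\varepsilon\in(0,1)$, $\mathcal R\{1,(1-\varepsilon)2L/I_H(\eta)\}\to1$.
\end{pro}

For fixed $p$ and Gaussian noise, $\Delta\ge(2+\varepsilon)L$ is detectable by the Darling--Erd\H os theorem \citep{CH}. Contamination thus multiplies the boundary by at least $1/I_H(\eta)$ in fixed dimension, and by exactly $1/(1-\eta)$ in the two regimes of Theorem \ref{T4}.

\section{Concluding remarks}\label{sec:con}

In the dense and the very sparse regimes, arbitrary stationary contamination costs exactly the contaminated observations, and the full radius information of the other observations can be used.

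Some questions remain. At intermediate sparsity we obtain the rate but not the constant. The dense constant refers to a known bound on the shape of the core; an unknown shape with bounded spectrum is covered only up to a constant factor. Serial dependence is not treated. Finally, the sharp constants are asymptotic in $L$, and we make no claim about the power of these tests at moderate sample sizes.

\appendix
\section{Proofs}

All our statistics are invariant under a common translation, so we take $\theta_0=0$ in the upper bounds. Uniform statements are proved along an arbitrary sequence of noise laws and alternatives, passing to subsequences when convenient. In the proofs of Theorems \ref{T2} and \ref{T3}, $K$ is fixed and so large that $\pr(\nu\le K)>0$. Constants may then depend on $K$, $\eta$ and the law of $\nu$. Put
\[
J_\kappa=(1-\eta)\,\E\{(1+\kappa)\nu^2+2\kappa\}^{-1},
\]
which increases to $J$ as $K\to\infty$. Call an observation \emph{regular} if it comes from the core and has $\nu\le K$. With a fixed positive probability, an anchor consists of regular observations. Given this event it has mean zero and covariance at most $\kappa^3I_p$.

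\subsection{Proof of main lemmas}

\begin{lemma}\label{L1}
If $\xi$ is the difference of two i.i.d.\ real variables and $h,\sigma>0$, then
\[
\E\,\sgn(h+\xi)\ge\pr(|\xi|<h)\ge\tfrac15\min(1,h/\sigma)\,\pr(|\xi|\le\sigma).
\]
Consequently, $q(F)$ is bounded away from zero under Assumption \ref{A1}.
\end{lemma}

\begin{proof}
By symmetry, $\E\,\sgn(h+\xi)=\pr(-h<\xi\le h)$. Let $\pi_k$ be the probability that one of the two variables lies in $[kh,(k+1)h)$. Then $\pr(|\xi|<h)\ge\sum\pi_k^2$, whereas
\[
\pr(|\xi|\le\sigma)\le\sum_{|k-l|\le\lceil\sigma/h\rceil}\pi_k\pi_l\le(2\lceil\sigma/h\rceil+1)\sum_k\pi_k^2 .
\]
For the last claim, a unit projection of the difference of two regular noises is at most $2K$ in absolute value with probability at least $1/2$. Take $\sigma=2K$ and $h=1$.
\end{proof}

\begin{lemma}\label{L2}
If each $f_i$ is a function of $a_1,\ldots,a_{i-1}$ and of variables independent of all the labels, then $\E\Phi\le1$.
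\end{lemma}

\begin{proof}
We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of \citet{Delyon}. It holds because the logarithm of the ratio of the right side to the left has derivative $x^3/(9+9x+3x^2)$. Successive conditioning gives $\E\exp(\vartheta S-\vartheta^2V/2)\le1$ for all real $\vartheta$. As in \citet{PKL}, integrate over $\vartheta\sim N(0,L/N)$.
\end{proof}

\begin{lemma}\label{L3}
Under $H_0$, or when the pools lie on opposite sides of $\tau$, one can write $x_i=\epsilon_i+z_i\delta$ unless a pool is exhausted. Here the relabeled $\epsilon_i$ are i.i.d.\ from $F$ and independent of the labels, pilot and reserve. Under $H_1$ and Assumption \ref{A2}, for large $n$, there is such a design with
\begin{equation}\label{design}
N\asymp\tau_*,\qquad Nt(1-t)\ge(1-6\kappa)\tau(n-\tau)/n,
\end{equation}
and its probability of exhaustion tends to zero.
\end{lemma}

\begin{proof}
Extend both pools by fictitious independent observations. The first claim follows by conditioning on the labels.

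The main sequence has $k_0\ge(1-2\kappa)\tau$ observations before the change and $k_1\ge(1-2\kappa)(n-\tau)$ after it. Round $\min(k_0,Kk_1)$ and $\min(k_1,Kk_0)$ down to the grid to obtain $n_0$ and $n_1$. The function $k_0k_1/(k_0+k_1)$ is increasing and homogeneous. Capping, rounding and passing from $n_0+n_1$ to $N$ each retain a factor of at least $1-\kappa-o(1)$, which gives \eqref{design}. Chebyshev's inequality bounds the probability of exhaustion.
\end{proof}

Setting a statistic to zero only lowers its null mean, so we ignore exhaustion from now on.

\begin{lemma}\label{L4}
For $q,\beta\in(0,1)$ there is $C=C(q,\beta)$ with the following property. If $q(F)\ge q$, $2m\le\tau_*$ and $\ell\ge1$, then $\pr(E_m\ge e^\ell)\ge1-\beta$ in each of these cases:
\begin{itemize}
\item[(a)] $m\min(1,\|\delta\|_\infty^2)\ge C(\ell+\log p)$;
\item[(b)] $m\ge C\ell$ and $m\|\delta\|^2\ge C(\sqrt{p\ell}+\ell)$;
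\item[(c)] $m\ge C(\ell+\log p)$, $\|\delta\|_0\le s\le\sqrt{p\ell}$ and $m\|\delta\|^2\ge C\{s\log(ep\ell/s^2)+\ell\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Z_i=\delta+\xi_i$ and $h(u)=|\ip u\delta|/\|u\|$. Given the first half of the differences, Lemma \ref{L1} yields $|\E T(u)|\ge q\sqrt m\min\{1,h(u)\}/5$, and $T(u)$ has variance at most one. By Chebyshev's inequality it suffices to find, with probability $1-\beta/2$, a direction of weight $e^{-\omega}$ in $E_m$ such that
\begin{equation}\label{enough}
m\min\{1,h(u)^2\}\ge C'(\ell+\omega),
\end{equation}
where $C'=C'(q,\beta)$. A coordinate direction proves (a).

For (b) and (c), we show that each batch succeeds with a probability bounded below in terms of $q$. The batches are independent, so a bounded number of them suffices. For these, $m_l\asymp m$. The positive constants $c_1,c_2,c_3$ below depend only on $q$.

(b) Let $g\sim N(0,I_p)$ be independent of $\xi$, and put $R=8q^{-3/2}$. Splitting according to whether $\|g\|^2>4p/q$ gives
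\[
q\le\pr(|\ip g\xi|\le\|g\|)\le\frac q4+\pr(\|\xi\|\le R\sqrt p)+\frac2{R\sqrt q}.
\]
Hence $\pr(\|\xi\|\le R\sqrt p)\ge q/2$. The map $U$ is odd and bounded by $\sqrt p$. Its Jacobian at $x$ is symmetric, with eigenvalues between $(1+\|x\|^2/p)^{-3/2}$ and $1$. Put $v=\delta/\|\delta\|$, $d=\min(\|\delta\|,\sqrt p)$ and
\[
A(\xi)=\tfrac12\ip{U(\xi+\delta)-U(\xi-\delta)}{v}.
\]
Then $0\le A\le d$. Integrating the Jacobian over the segment from $\xi-dv$ to $\xi+dv$ gives $\E A\ge2c_1d$. So the batch mean of $A$ is at least $c_1d$ with probability at least $c_1$.

Now $A$ is the even part of $\xi\mapsto\ip{U(\delta+\xi)}{v}$. Given the $\xi_i$ up to sign, the sum of the odd parts is symmetric. Thus $\ip{u_{l,0}}{v}\ge c_1d\sqrt{m_l}$ with probability at least $c_1/2$. Also $\|\E U(Z_i)\|\le d$, so $\E\|u_{l,0}\|^2\le m_ld^2+p$. By Markov's inequality, with probability at least $c_1/4$,
\[
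h(u_{l,0})\ge c_2\min\big(\|\delta\|,\|\delta\|^2\sqrt{m_l/p}\big).
\]
This gives \eqref{enough}.

(c) By (a), assume $\|\delta\|_\infty\le1$. Put $\theta=\sqrt{m_l}\,\delta$, $k=\lceil\log(ep\ell/s^2)\rceil$ and $Y_l=\mu+\zeta$, where $\mu=\E Y_l$. For symmetric real $\xi$ and $0\le d\le1$, the mean $\E\chi_1(d+\xi)=\frac12\E\{\chi_1(\xi+d)-\chi_1(\xi-d)\}$ lies between $d\,\pr(|\xi|\le1)/2$ and $d$. Therefore $\ip\mu\theta\ge q\|\theta\|^2/2$ and $\|\mu\|\le\|\theta\|$.

Each coordinate of $\zeta$ has variance at most one and, by Hoeffding's inequality, tail at most $2e^{-x^2/2}$. Hence $\E\|\zeta-\chi_{\sqrt{2k}}(\zeta)\|^2\le4pe^{-k}\le2s^2/\ell$. With probability at least $1/2$, this norm is at most $3s/\sqrt\ell$ and the restriction of $\zeta$ to the support of $\delta$ has norm at most $2\sqrt s$. Soft thresholding is $1$-Lipschitz, so on this event
\[
\ip{u_{l,k}}{\theta}\ge\frac q2\|\theta\|^2-\|\theta\|\sqrt s(\sqrt{2k}+2)\ge\frac q4\|\theta\|^2,\qquad\|u_{l,k}\|\le\|\theta\|+\frac{3s}{\sqrt\ell}.
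\]
It follows that $mh(u_{l,k})^2\ge c_3\min(\|\theta\|^2,\ell\|\theta\|^4/s^2)$. Since $\|\theta\|^2$ exceeds a large multiple of $sk+\ell$, and $k\le2+\log(p\ell)$, we obtain \eqref{enough}.
\end{proof}

\begin{lemma}\label{L5}
For $\beta>0$ there is $R=R(K,\beta)$ with the following property. For every fixed matrix $A$ with $N$ rows and independent copies $\gamma^{(r)}$ of $\gamma$,
\[
\pr\Big\{\min_{r\le R}\|A^\top(a+\kappa\gamma^{(r)})\|^2\le(1+2\kappa^2)\|A\|_F^2\Big\}\ge1-\beta .
\]
\end{lemma}

\begin{proof}
Normalize so that $\|A\|_F=1$. Let $\Pi$ project on the eigenvectors of $AA^\top$ with eigenvalues above $\vartheta$. Its rank is at most $1/\vartheta$. Let $r_*$ be the first $r$ with $\|\Pi(a+\kappa\gamma^{(r)})\|^2\le\kappa^2/2$. We have $\E\|\Pi a\|^2\le1/\vartheta$, and a Gaussian density in bounded dimension is bounded below on bounded sets. Hence $r_*\le R$ with probability $1-\beta/2$, for some $R=R(K,\beta,\vartheta)$.

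The choice of $r_*$ involves only $a$ and the vectors $\Pi\gamma^{(r)}$. So $(a,(I-\Pi)\gamma^{(r_*)})$ has the law of $(a,(I-\Pi)\gamma)$. The matrix $M=(I-\Pi)AA^\top$ satisfies $\tr M\le1$ and $\tr M^2\le\vartheta$. The entries of $b=a+\kappa\gamma$ are independent and centered, with bounded fourth moments. Thus $b^\top Mb$ has mean at most $1+\kappa^2$ and variance at most $C(K)\vartheta$. For small $\vartheta$, it is at most $1+3\kappa^2/2$ with probability $1-\beta/2$. The range of $\Pi$ adds at most $\kappa^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Under $H_0$, given $u$, the signs in $T(u)$ are independent and symmetric. So $\E e^{xT(u)}\le e^{x^2/2}$, and integration over $x\sim N(0,1/2)$ gives $\E E(u)\le1$. Hence $\cE_0$ is an e-value.

Under $H_1$, take the largest dyadic $m$ with $2m\le\tau_*$, so that $m\|\delta\|^2\ge\Delta/4$. Take $\ell=C_\alpha L$, with $C_\alpha\ge1$ so large that $e^\ell\ge3\log_2(n)/\alpha$. Lemma \ref{L4}(b) gives (ii), and Lemma \ref{L4}(c) gives (i) for $s<\sqrt{pL}$. If $s\ge\sqrt{pL}$, then $L\le p$, and (i) follows from (ii). \qed

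\subsection{Proof of Theorem \ref{T2}}

The scores and the sets $B$ depend only on the pilot. Lemmas \ref{L2}--\ref{L3} and Theorem \ref{T1} therefore show that $\cE_\infty$ is an e-value.

\emph{Step 1: every coordinate receives an efficient score.} The product of $w(x)$ and the mean of $(x^j-c^j)^2$ over $B$ is at most one. Hence, for all $x$,
\begin{equation}\label{avg}
|B|^{-1}\sum_{j\in B}g_j(x)\ge2w(x)-\frac2{(K-1)^2}-w(x)\ge w(x)-\kappa .
\end{equation}
Since $\hat g_j\le2K$ and $\bar g\ge-\kappa$, each round removes a fraction of at least $\kappa/(2K+2\kappa)\ge\kappa^2/4$. So $R_*$ rounds suffice.

Each round uses new observations. Given $B$, an anchor satisfies $|B|^{-1}\sum_{l\in B}(c^l)^2\le\kappa$ with probability bounded below. For such an anchor, discarding the outliers and applying Jensen's inequality given $\nu$ yields $\E w(\epsilon)\ge J_\kappa$.

By \eqref{sparse}, $n_*/\log p\to\infty$. So with probability tending to one every round has such an anchor. By Hoeffding's inequality, the at most $pn_*R_*$ means $\hat g_j$ are also uniformly within $o(1)$ of their conditional expectations. In view of \eqref{avg}, the assigned scores then satisfy
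\begin{equation}\label{eff}
2s_j-v_j\ge J_\kappa-2\kappa-o(1)\quad\text{for all }j,
\end{equation}
where $s_j=\E\{w(\epsilon)\ind{|\epsilon^j-c^j|\le K-1}\}$ and $v_j=\E\phi_j(\epsilon)^2$. Condition on such a pilot.

\emph{Step 2: small sets and large signals.} Use the design of Lemma \ref{L3}. Let $j$ be a coordinate with $|\delta^j|=\|\delta\|_\infty=:d$, and suppose without loss of generality that $\delta^j>0$. Then
\begin{equation}\label{dj}
Nt(1-t)d^2\ge(1-6\kappa)(1+\varepsilon)\,2\log p/J .
\end{equation}
Let $B$ be the set from which $j$ was removed, and put $\ell=3L+2\log\log p$. If $|B|\le s\log p$, or if $Nd^2/\log p\to\infty$, then $N\min(1,d^2)/(\ell+\log|B|)\to\infty$. Apply Lemma \ref{L4}(a) to the reserve, with $m\asymp N$. It gives $\cE_0(B)\ge e^\ell/\log_2n$ with probability tending to one. This term has weight of order at least $1/(L\log p)$, so $\cE_\infty\to\infty$.

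\emph{Step 3: the remaining case.} Now $|B|>s\log p$ and $Nd^2\asymp\log p$, so $d\to0$. Uniformly in $x$,
\[
|w(x+\delta)-w(x)|\le C\|\delta\|/\sqrt{|B|}=o(d).
\]
Since $\chi_K$ is nondecreasing, $\E\{\phi_j(\epsilon+\delta)-\phi_j(\epsilon)\}\ge d\{s_j-o(1)\}$. The summands of $S$ and $V$ are bounded and i.i.d., so
\[
S\ge N\sqrt{t(1-t)}\,d\{s_j-o_p(1)\},\qquad V+N/L=N\{v_j+o_p(1)\}.
\]
Use $x^2/y\ge2x-y$ together with \eqref{eff} and \eqref{dj}. This gives
\[
\log\Phi_j\ge(1-6\kappa)(1+\varepsilon)\frac{J_\kappa-2\kappa-o_p(1)}{J}\log p-O(\log L).
\]
For large fixed $K$, the right side exceeds $(1+\varepsilon/2)\log p$ with probability tending to one. The weight of $\Phi_j$ is of order at least $1/(pL\log n)=p^{-1-o(1)}$. This completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}

Under $H_0$, the $x_i$ are independent of the labels, so Lemma \ref{L2} applies to \eqref{score}. The subspace $\cV$ is independent of the reserve. Hence $\cE_2$ is an e-value.

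Under $H_1$, if $\Delta/\sqrt{pL}\to\infty$, then $\cE_0\to\infty$ by Theorem \ref{T1}(ii). In fact, Lemma \ref{L4}(b) with $\ell=4L$ gives $\cE_0\ge e^{2L}$ with probability tending to one. For fixed $K$, each term of $\cE_2$ has weight at least $e^{-L-O(\log L)}$, so this suffices. We may therefore use the design of Lemma \ref{L3} and assume
\begin{equation}\label{orders}
N\|\delta\|^2\asymp\sqrt{pL},\qquad\text{so that}\qquad N\|\delta\|^2=o(p),\quad N\|\delta\|^4=o(p).
\end{equation}
Note also that $L=o(D)$, $D=O(\sqrt{pL})$ and $D^2=o(\lambda_n)$.

Put $\delta'=P\delta$. A superscript $\circ$ marks a quantity computed from the $\epsilon_i$ in place of the $x_i$. In particular, $\varrho_i^\circ=\varrho(\epsilon_i)$ and $(\sigma_j^\circ)^2=(|\epsilon_j-c'|_j^\circ)^2+\kappa(\varrho_j^\circ)^2$. These quantities are independent of the labels and of $\gamma$. Define
\[
A_{ij}=\frac{\ip{\psi_i^\circ}{\epsilon_j-c'}}{(\sigma_j^\circ)^2\sqrt{Np}}\,\ind{i<j},\qquad h_j=\frac{H_j^\circ}{N(\sigma_j^\circ)^2},\qquad \mathcal I=\sum_jh_j .
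\]
Since $\varrho\ge\sqrt\kappa$ and $\sigma_j^\circ\ge\kappa$, the definitions give
\begin{equation}\label{col}
\sum_iA_{ij}^2\le h_j\le C,\qquad\|A\|_F^2\le\mathcal I\le CN .
\end{equation}

\emph{Step 1: good anchors.} Call a pair of anchors \emph{good} if
\[
\|c\|^2\le\kappa p,\qquad|\ip{c'}{\delta'}|\le\|\delta\|,\qquad\sum_j(|c'|_j^\circ)^2\le\kappa^2N .
\]
We have $\|\psi_i^\circ\|^2\le pw_i^\circ$, so the quadratic form $(|\cdot|_j^\circ)^2$ has trace at most one. Neither this form nor $\delta'$ depends on $c'$. If both anchors consist of regular observations, Markov's inequality shows that the pair is good with probability at least $1-\kappa^2-\kappa^3-\kappa>1/2$. Given the main noise and the second half of the pilot, different pairs are independent. Thus, for any $\beta>0$, one of the first $R'(\beta)$ pairs is good with probability at least $1-\beta$.

Consider a fixed pair. The bounded variables $w_i^\circ$ are i.i.d.\ given $c$. If $\|c\|^2\le\kappa p$, their mean is at least $J_\kappa$ by Jensen's inequality. So $H_j^\circ\ge J_\kappa j-o_p(N)$ uniformly in $j$. Next condition on the pilot and $\epsilon_1,\ldots,\epsilon_{j-1}$. If also $(|c'|_j^\circ)^2\le\kappa$, Jensen's inequality shows that the conditional mean of $(\sigma_j^\circ)^{-2}$ is at least
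\[
(1-\eta)\,\E\{\nu^2+\kappa+\kappa(\nu^2+2\kappa)\}^{-1}\ge J_\kappa .
\]
For a good pair this applies to all but $\kappa N$ indices. The sum $\mathcal I$ differs from the sum of the conditional means of the $h_j$ by $O_p(\sqrt N)$. Hence, on the event that the pair is good,
\begin{equation}\label{info}
\mathcal I\ge(1-\kappa)^2J_\kappa^2N/2-o_p(N).
\end{equation}

\emph{Step 2: the outliers either reveal the change or are nearly orthogonal to it.} The map $x\mapsto(x-c)/\varrho(x)$ is bounded by $\sqrt p$ and is $\kappa^{-1/2}$-Lipschitz. The bound gives $\|P\hat\Sigma P\|_{\op}\le p/D$. By a second moment calculation given $c$, it also shows that $\hat\Sigma$ and its analogue for $\epsilon_1,\ldots,\epsilon_N$ differ by $O_p(p/\sqrt{\lambda_n})$ in Frobenius norm. The Lipschitz property gives $\|Y-Y^\circ\|_F^2\le KN\|\delta\|^2$. Together,
\[
\|Y\|_{\op}^2=O_p(Np/D),\qquad\|Y\|_F^2\le Np .
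\]
Lemma \ref{L6} now yields $\|Y^\top G\|_{\op}^2=O_p(Np)$. Put $\Lambda=\sum_i\ip{y_i}{\delta}^2$. Given $Y$, the variable $\|G^\top Y\delta\|^2$ is $\Lambda$ times a chi-squared variable with $D$ degrees of freedom. It is also at most $\|Y^\top G\|_{\op}^2\|\Pi_\cV\delta\|^2$, where $\Pi_\cV$ projects on $\cV$. Therefore
\begin{equation}\label{Lam}
\Lambda=O_p(Np/D)\,\|\Pi_\cV\delta\|^2 .
\end{equation}

Let $\Omega$ be the event $N\|\Pi_\cV\delta\|^2\le D^{3/4}L^{1/4}$. We have $\dim\cV\le2D$ and $\sqrt{DL}=o(D^{3/4}L^{1/4})$. Apply Lemma \ref{L4}(b) with $\ell=4L$ to the reserve, conditionally on $\cV$. It gives
\begin{equation}\label{rescue}
\pr\{\Omega^c,\ \cE_0(\cV)<e^{2L}\}\to0 .
\end{equation}

From here through Step 5, all estimates are asserted on the event that $\Omega$ holds and the pair is good. Then \eqref{Lam} gives $\Lambda=o_p(p)$. Since $\cV$ contains the kernel of $P$, we also have $\|\delta'\|/\|\delta\|\to1$.

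\emph{Step 3: the weights are insensitive to the change.} Put $\iota=\|\delta\|/\sqrt p$, which is $o(N^{-1/2})$ by \eqref{orders}. The function $\varrho$ is $p^{-1/2}$-Lipschitz and bounded below. So $w_i/w_i^\circ$ and $H_j/H_j^\circ$ equal $1+O(\iota)$ uniformly. Moreover,
\begin{equation}\label{psi}
\psi_i=(w_i/w_i^\circ)\psi_i^\circ+w_iz_i\delta' .
\end{equation}
The same decomposition of $y_i$ gives $\Lambda^\circ\le C\Lambda+CN\|\delta\|^4=o_p(p)$.

Given the pilot, each $\epsilon_i$ satisfies $\|\epsilon_i\|\le2K\sqrt p$ and $|\ip{\epsilon_i}{\delta'}|\le2K\|\delta\|$ with probability bounded below. For such $i$, $\ip c{\delta'}^2\le C\ip{y_i^\circ}\delta^2+C\|\delta\|^2$. Summing over these indices gives $N\ip c{\delta'}^2=o_p(p)$. Since also $N\ip{c'}{\delta'}^2=o(p)$,
\begin{equation}\label{Lamp}
\Lambda':=\sum_j\ip{\epsilon_j-c'}{\delta'}^2/(\varrho_j^\circ)^2=o_p(p).
\end{equation}

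By \eqref{psi}, the triangle inequality and $\sum_{i<j}w_i^2\le KH_j$,
\[
\big||x|_j-|x|_j^\circ\big|\le C\iota|x|_j^\circ+C|\ip x{\delta'}|/\sqrt p .
\]
Taking $x=\epsilon_j-c'$ and using \eqref{Lamp}, we obtain
\begin{equation}\label{s1}
\max_j|\sigma_j(\epsilon_j)/\sigma_j^\circ-1|=o_p(1).
\end{equation}
Next, $|\sigma_j(x_j)-\sigma_j(\epsilon_j)|\le|\delta|_j+\iota$. Since $H_j\ge N/L$, we have $|\delta|_j^2\le KL\Lambda/(Np)$. Hence
\begin{equation}\label{s2}
\max_j|\sigma_j(x_j)/\sigma_j(\epsilon_j)-1|=o_p(\sqrt{L/N}).
\end{equation}

\emph{Step 4: expansion of the scores.} Fix a copy of $\gamma$. By \eqref{psi},
\[
u_j=\sum_{i<j}\tilde b_i\psi_i^\circ+\mu_j\delta',\qquad\tilde b_i=b_iw_i/w_i^\circ,\qquad\mu_j=\sum_{i<j}b_iz_iw_i .
\]
Here $\|\tilde b-b\|=O_p(\iota\sqrt N)=o_p(1)$. Since $\E(b_iz_i)=\sqrt{t(1-t)}$, Kolmogorov's inequality given the noise and the pilot shows that, uniformly in $j$,
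\[
\mu_j=\sqrt{t(1-t)}\,H_j^\circ+o_p(N),\qquad\sum_{i<j}b_i\ip{\psi_i^\circ}\delta=O_p(\sqrt{\Lambda^\circ}).
\]
By the Cauchy--Schwarz inequality, the second estimate also holds with $\tilde b$. As $\sqrt{\Lambda^\circ}=o_p(N\|\delta\|^2)$, we get, uniformly in $j$,
\begin{equation}\label{ud}
\ip{u_j}\delta=\|\delta\|^2\{\sqrt{t(1-t)}\,H_j^\circ+o_p(N)\}.
\end{equation}

The noise part of the score is
\[
\varphi_j(\epsilon_j)=\frac{(\sigma_j^\circ)^2}{\sigma_j(\epsilon_j)^2}\Big\{(A^\top\tilde b)_j+\frac{\mu_j\ip{\delta'}{\epsilon_j-c'}}{(\sigma_j^\circ)^2\sqrt{Np}}\Big\}.
\]
The last terms have sum of squares $O_p(N\Lambda'/p)=o_p(N)$. By \eqref{col}, $\|A^\top b\|=O_p(\sqrt N)$ and $\|A^\top(\tilde b-b)\|=o_p(\sqrt N)$. With \eqref{s1}, this proves
\begin{equation}\label{noise}
\sum_j\{\varphi_j(\epsilon_j)-(A^\top b)_j\}^2=o_p(N).
\end{equation}
Finally, the definition \eqref{score} gives the identity
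\begin{equation}\label{fj}
f_j=\frac{\sigma_j(\epsilon_j)^2}{\sigma_j(x_j)^2}\,\varphi_j(\epsilon_j)+\frac{z_j\ip{u_j}\delta}{\sigma_j(x_j)^2\sqrt{Np}} .
\end{equation}

\emph{Step 5: the values of $V$ and $S$.} By \eqref{ud} and \eqref{orders}, the second terms in \eqref{fj} have sum of squares $O_p(L)$. So \eqref{s2} and \eqref{noise} give $\|f-A^\top b\|=o_p(\sqrt N)$. The sum $\sum_j(a_j^2-1)(A^\top b)_j^2$ is a martingale whose increments have bounded second moments, by \eqref{col}. Therefore
\begin{equation}\label{V}
V=\|A^\top b\|^2+o_p(N).
\end{equation}

The variable $\varphi_j(\epsilon_j)$ involves only the labels before $j$. Lemma \ref{L2} applies to these scores, and their sum of squares is $O_p(N)$. Hence $\sum_ja_j\varphi_j(\epsilon_j)=O_p(\sqrt N)$. By \eqref{s2} and the Cauchy--Schwarz inequality, the first terms in \eqref{fj} thus contribute $o_p(\sqrt{NL})$ to $S$. For the second terms, use \eqref{s1}--\eqref{ud} and $\sum_ja_jz_jh_j=\sqrt{t(1-t)}\,\mathcal I+O_p(\sqrt N)$. We obtain
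\begin{equation}\label{S}
S=t(1-t)\|\delta\|^2\sqrt{N/p}\;\mathcal I+o_p(\sqrt{NL}).
\end{equation}
By \eqref{orders}, \eqref{col} and \eqref{info}, the leading term has exact order $\sqrt{NL}$.

\emph{Step 6: conclusion.} Fix $\beta>0$. The preceding estimates hold simultaneously for the first $R'(\beta)$ anchor pairs and the first $R(K,\beta)$ copies of $\gamma$, since these numbers do not depend on $n$. Select the first good pair. This selection involves neither the labels nor $\gamma$, so Lemma \ref{L5} applies conditionally to its matrix $A$.

With probability at least $1-2\beta-o(1)$, one of two events occurs. Either $\cE_0(\cV)\ge e^{2L}$, by \eqref{rescue}, or some copy of $\gamma$ satisfies \eqref{V}, \eqref{S} and $\|A^\top b\|^2\le(1+2\kappa^2)\mathcal I$. In the second case, \eqref{design} and \eqref{info} give
\begin{align*}
\log\Phi&\ge\frac{\{Nt(1-t)\|\delta\|^2\}^2}{2p(1+2\kappa^2)}\,\frac{\mathcal I}N-o_p(L)\\
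&\ge\frac{(1-6\kappa)^2(1-\kappa)^2}{1+2\kappa^2}\,\frac{J_\kappa^2}{J^2}\,(1+\varepsilon)^2L-o_p(L).
\end{align*}
For large fixed $K$, chosen independently of $\beta$, this exceeds $(1+\varepsilon)L$. Each term has weight at least $e^{-L-O(\log L)}$, and $\beta$ is arbitrary. Hence $\cE_2\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{T4}}

Markov's inequality gives the level, and Theorems \ref{T1}--\ref{T3} give the power. Letting $\alpha$ decrease to zero proves the first limit.

For the lower bounds we use the classical method of averaging over many alternatives \citep{Ingster,LGS}. Let $\mathcal L_1,\ldots,\mathcal L_M$ be likelihood ratios that are independent under the null, and let $0<\vartheta\le1$. Lemma \ref{L7} gives
\begin{equation}\label{mix}
\E\Big|\frac1M\sum_l\mathcal L_l-1\Big|^{1+\vartheta}\le4M^{-\vartheta}\max_l\E\mathcal L_l^{1+\vartheta}.
\end{equation}

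Take $W\sim N(0,I_p)$ and $Q=N(0,\sigma^2I_p)$, with $\eta\sigma^{-2}\le\varepsilon J/4$. Then $\epsilon_i=\tilde\nu_iW_i$ for i.i.d.\ scales $\tilde\nu_i$, which we reveal to the statistician. By the strong law, with probability tending to one,
\begin{equation}\label{slln}
\sum_{i\le k}\tilde\nu_i^{-2}\le(1+\varepsilon/2)Jk\qquad\text{for all }k\ge\lambda_n .
\end{equation}
Condition on such scales. Under the null take $\theta_0=0$. Under the alternatives take $\theta_0=-\delta$, so that only the first $\tau$ observations are shifted.

(i) Put $k_n=\lceil L^2\rceil$ and $\tau_l=\lambda_nk_n^l$. Let $M$ be the largest $l$ with $\tau_l\le n/k_n$. By Assumption \ref{A2}, $\log M\sim L$. Draw $l$ uniformly from $\{1,\ldots,M\}$, set $\tau=\tau_l$, and draw
\[
\delta\sim N\big(0,(1-\varepsilon/2)\rho^*I_p/(p\tau_l)\big).
\]
Then $\Delta\ge(1-\varepsilon)\rho^*$ with probability tending to one.

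For given $l$, consider in each coordinate the standardized precision-weighted sums over $[1,\tau_{l-1}]$ and $(\tau_{l-1},\tau_l]$. They are sufficient, and their covariance is $I_2+gg^\top$ with $g=(\sqrt{x'},\sqrt x)^\top$. By \eqref{slln},
\[
x\le\bar x:=2(1-\varepsilon^2/4)\sqrt{L/p}\to0,\qquad x'\le\bar x/k_n .
\]
Removing the shift from $[1,\tau_{l-1}]$ replaces $x'$ by zero. The Kullback--Leibler divergence between the two laws is $O\{p(x'^2+xx')\}=O(L/k_n)\to0$, uniformly in $l$. After this removal the $M$ likelihood ratios are independent, and
\[
\E\mathcal L_l^{1+\vartheta}=(1+x)^{-\vartheta p/2}(1-\vartheta x)^{-p/2}\le\exp\big[\{1+o(1)\}\vartheta(1+\vartheta)(1-\varepsilon^2/4)^2L\big].
\]
For small fixed $\vartheta$, the bound \eqref{mix} tends to zero. So does the total variation distance between the mixture and the null.

(ii) Take $\tau=\lambda_n$ and $s$ disjoint groups of $M=\lfloor p/s\rfloor=p^{1-o(1)}$ coordinates. Independently in each group, shift one uniformly chosen coordinate by $d$, where $\tau d^2=(1-\varepsilon/2)2\log p/J$. Then $\Delta\ge(1-\varepsilon)\rho^*$ for large $n$. Given the scales, the coordinates are independent, and \eqref{slln} gives
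\[
\E\mathcal L_l^{1+\vartheta}\le\exp\{\vartheta(1+\vartheta)(1-\varepsilon^2/4)\log p\}.
\]
By \eqref{mix} with small $\vartheta$, each group contributes at most $p^{-c}$ to the total variation distance, for some $c>0$. The sum is at most $sp^{-c}\to0$. \qed

\subsection{Proof of Proposition \ref{P1}}

Let the first coordinate of the noise have density $f_H$, and let the others be independent standard normal variables. This law dominates $(1-\eta)N(0,I_p)$, so it satisfies Assumption \ref{A1}. Use the locations $\tau_l$ above, with $\delta=d_le_1$, $\theta_0=-\delta$ and $\tau_ld_l^2=(1-\varepsilon/2)2L/I_H(\eta)$. Then $\max_ld_l\to0$.

Since $\log f_H$ is Lipschitz, Taylor expansion and dominated convergence give
\[
\log\int\{f_H(x+d)/f_H(x)\}^{1+\vartheta}f_H(x)\,dx=\{1+o(1)\}\vartheta(1+\vartheta)I_H(\eta)d^2/2\qquad(d\to0).
\]
With $\vartheta=1$, this shows that removing the shift from $[1,\tau_{l-1}]$ costs $O(L/k_n)$ in chi-squared divergence. The remaining likelihood ratios are independent, with $\log\E\mathcal L_l^{1+\vartheta}\le\{1+o(1)\}\vartheta(1+\vartheta)(1-\varepsilon/2)L$. Apply \eqref{mix} with small $\vartheta$. \qed

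\subsection{Some useful lemmas}

\begin{lemma}[Chevet's inequality; \citealp{Gordon}]\label{L6}
If $Y$ is a fixed matrix with $N$ rows and $G$ is an $N\times D$ standard Gaussian matrix, then $\E\|Y^\top G\|_{\op}\le\|Y\|_F+\sqrt D\,\|Y\|_{\op}$.
\end{lemma}

\begin{lemma}[\citealp{BE}]\label{L7}
For independent centered real variables $\xi_l$ and $1\le r\le2$, $\E|\sum_l\xi_l|^r\le2\sum_l\E|\xi_l|^r$.
\end{lemma}

\end{document}
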